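\documentclass[journal]{IEEEtran}
\usepackage{cite,mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bom}{\boldsymbol{\omega}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}

\title{Equilibria of Majority-Vote Federated Learning on Heterogeneous Quadratics: A Sharp P/PPAD/PPA Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
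In sign-based federated learning, devices send gradient signs and servers combine them by majority vote. On heterogeneous data the model drifts away from the minimizer, and convergence bounds record this as a bias term. We ask where the model goes instead. With exact gradients and tie-free votes, it can settle only at an \emph{equilibrium}, a zero of the coordinate-wise hierarchical median of the device gradients. We determine the complexity of finding one. For every fixed, non-dictatorial, tie-free vote we give explicit numbers $\kappa_1<\kappa_2$ with the following property. For quadratic losses with Hessians between $\mathbf{I}$ and $\kappa\mathbf{I}$, the problem is solvable in polynomial time if $\kappa\le\kappa_1$, PPAD-complete if $\kappa_1<\kappa\le\kappa_2$, and PPA-complete if $\kappa>\kappa_2$. For $\kappa\ge\kappa_2$ an equilibrium need not exist and one at infinity is accepted, but our hard instances have only finite ones. With three equally weighted edge servers of three devices each, the thresholds are $2$ and $5$. The trichotomy also holds for trimmed means, and for every nonlinear coordinate-wise rule that is symmetric, monotone, affine-equivariant and rational piecewise linear. For general smooth strongly convex losses in dimension $d$, the first threshold is unconditional. Below it a simple iteration converges linearly. Above it, every randomized algorithm needs $2^{\Omega(d)}$ gradient evaluations in the worst case to reach some inverse-polynomial accuracy.
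\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, SignSGD, majority vote, robust aggregation, data heterogeneity, PPAD, PPA.
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) trains one model on data that remain on many devices~\cite{mcmahan}. In hierarchical FL (HFL), the devices report to edge servers, whose models are periodically combined in the cloud. When the device uplink is scarce, an attractive design is sign-based stochastic gradient descent (SignSGD) with majority vote~\cite{bernstein}. Each device sends one bit per coordinate, and the server moves in the direction that most devices prefer.

Kazemi \emph{et al.}~\cite{kazemi} analyzed the hierarchical form of this design, which they call $\mathtt{HierSignSGD}$. Their bound on the gradient norm contains a term $2\zeta$, where $\zeta$ measures the dissimilarity of the clusters, and no hyperparameter reduces this term. They remove it by correcting the gradients before the sign is taken, provided that the data within each cluster are identically distributed.

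Such a bound says how far from optimal the uncorrected method may be. It does not say what the method computes. For averaging, the answer is known on quadratic losses: local steps replace the objective by a surrogate quadratic, which is then minimized~\cite{charles}. One may expect that a vote likewise singles out one displaced model, and that this model is easy to compute.

We show that this expectation is correct precisely below an explicit condition number. Just above that number, finding a model at which the vote is balanced is as hard as finding a Nash equilibrium. Above a second explicit number, it is complete for PPA, the class of the Borsuk--Ulam theorem. Both transitions already occur for three devices with least-squares losses, whose average is minimized by solving one linear system.

\subsection{Related Literature}

Chen \emph{et al.}~\cite{chen} observed that majority vote follows the sign of the coordinate-wise median gradient, and bounded its error by the gap between median and mean. Jiang \emph{et al.}~\cite{jiang} recently showed that a vote among three workers has an error floor even when each worker's sign is unbiased. Coordinate-wise medians and trimmed means are also standard defenses against faulty devices~\cite{yin}, and Allouah \emph{et al.}~\cite{allouah} showed that heterogeneity lowers the breakdown point of robust learning. Charles and Rush~\cite{rush} showed that federated update fields need not be gradients. These works concern errors and dynamics. They do not address the complexity of the points at which the update vanishes.

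In political science, a point that is stable under issue-by-issue majority votes is known as a Kramer--Shepsle equilibrium~\cite{kramer,shepsle}. Our equilibria are of this kind, on an unbounded domain.

The classes $\mathrm{PPAD}\subseteq\mathrm{PPA}$ were introduced by Papadimitriou~\cite{papa}. Both are believed to be intractable, and the inclusion is believed to be strict. PPAD-hardness is known for concave games~\cite{concave} and, recently, for min-max optimization of quadratics~\cite{minmax}. If different devices are pivotal in different coordinates, a vote becomes a concave game, so PPAD-hardness at \emph{some} condition number is to be expected. Natural PPA-complete problems are rarer. The main examples include necklace splitting and ham-sandwich cuts~\cite{frg}. Exponential query bounds for Brouwer fixed points are due to Hirsch \emph{et al.}~\cite{hpv} and, for randomized algorithms, to Babichenko~\cite{babichenko}. Our reductions start from~\cite{frg,babichenko,pure}. Our polynomial-time algorithm follows the known cutting-plane approach to nonexpansive maps~\cite{hks}. We know of no earlier complexity classification for the equilibria of a gradient aggregation rule.

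\subsection{Contributions}

All results concern exact gradients and a fixed rule that satisfies assumptions A1--A2 below.

\begin{itemize}
\item We attach two critical condition numbers $\kappa_1<\kappa_2$ to the rule, and compute them for flat votes, hierarchical votes and trimmed means.

\item Our main result, Theorem~\ref{thm:main}, classifies the equilibrium problem for quadratic losses at every condition number, including the two critical ones. The problem is polynomial up to $\kappa_1$, PPAD-complete from there up to $\kappa_2$, and PPA-complete beyond $\kappa_2$.

\item For general smooth strongly convex losses, we prove without any complexity assumption that the number of gradient evaluations needed for inverse-polynomial accuracy jumps at $\kappa_1$ from $O(\log d)$ to $2^{\Omega(d)}$ (Theorem~\ref{thm:oracle}).
\end{itemize}

\textit{Notation:} Vectors and matrices are bold, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The index $k$ always runs over devices. We write $\avg_c$ for the arithmetic mean over an index $c$. The function $\sgn$ acts coordinate-wise.

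\section{Hierarchical Voting and Its Equilibria}

Devices $1,\dots,n$ hold losses $f_k:\R^d\to\R$. They are split into clusters $\mathcal V^1,\dots,\mathcal V^Q$ with positive weights $p_q$ that sum to one. In round $t$ of $\mathtt{HierSignSGD}$ with exact gradients, edge $q$ starts from $\vv_q=\w^{(t)}$ and repeats the step
\[
\vv_q\leftarrow \vv_q-\mu_t\sgn\Big(\sum_{k\in\mathcal V^q}\sgn\nabla f_k(\vv_q)\Big)
\]
$T_E$ times. The cloud then sets $\w^{(t+1)}=\sum_qp_q\vv_q$.

We call the network \emph{tie-free} if all clusters have odd size and $c_0=\min_{I}|2\sum_{q\in I}p_q-1|$ is positive, where $I$ runs over sets of clusters. A set of devices is \emph{winning} if the clusters in which it has a majority have total weight above $1/2$. The family $\mathcal W$ of winning sets is closed under supersets, and it contains exactly one member of each pair of complementary sets. Any family with these two properties defines a \emph{voting rule}
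\begin{equation}\label{eq:vote}
A(\g)=\max_{S\in\mathcal W}\ \min_{k\in S}g_k,\qquad \g\in\R^n .
\end{equation}
For the network above, $A$ is the weighted median of the cluster medians. Device $k$ is \emph{pivotal} if $S\notin\mathcal W$ and $S\cup\{k\}\in\mathcal W$ for some $S$. Other devices do not affect $A$ and can be dropped from it.

We also allow rules that are not votes. Our assumptions are as follows.

\begin{itemize}
\item[$\blacktriangleright$] \textbf{A1) Nonlinear location rule:} The function $A:\R^n\to\R$ is built from its arguments by finitely many maxima, minima and rational linear combinations. It is nondecreasing in each argument, it is not linear, and
\[
A(a\g+c\one)=aA(\g)+c\qquad\text{for all }a,c\in\R .
\]
\item[$\blacktriangleright$] \textbf{A2) Vote or symmetry:} Either $A$ is a voting rule in which every device is pivotal, or $A$ is \emph{symmetric}, meaning invariant under some transitive group of permutations of the devices.
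\item[$\blacktriangleright$] \textbf{A3) Conditioning:} Each $f_k$ is twice continuously differentiable, and $\mathbf I\preceq\nabla^2f_k\preceq\kappa\mathbf I$ everywhere.
\end{itemize}

Every voting rule other than a dictatorship $A(\g)=g_k$ satisfies A1. Trimmed means satisfy A1--A2. The rule and $\kappa$ are fixed throughout, and constants may depend on them.

Applying $A$ in each coordinate gives the aggregated field
\[
[\Phi(\w)]_i=A\big(\partial_if_1(\w),\dots,\partial_if_n(\w)\big).
\]
An \emph{equilibrium} is a point with $\Phi(\w)=\zero$. The equilibria are the fixed points of robust gradient descent, $\w\leftarrow\w-\mu\Phi(\w)$. They are also the only places where the sign-based method can settle.

\begin{proposition}\label{prop:settle}
Run $\mathtt{HierSignSGD}$ with exact gradients on a tie-free network under A3. Suppose that during some consecutive rounds all edge models stay within distance $R$ of $\w$, and that $c_0T_E\sum_t\mu_t>2R$ over these rounds. Then $\|\Phi(\w)\|_\infty\le\kappa R$.
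\end{proposition}

\begin{proof}
Suppose that $[\Phi(\w)]_i>\kappa R$. Then every device in some winning set has $\partial_if_k>0$ on the whole ball. Clusters of total weight at least $(1+c_0)/2$ therefore vote $+1$ at every step. Coordinate $i$ of the global model falls by at least $c_0T_E\mu_t$ in round $t$, so the model leaves the ball, a contradiction. The case $[\Phi(\w)]_i<-\kappa R$ is symmetric.
\end{proof}

In particular, if $\mu_t\to0$, $\sum_t\mu_t=\infty$ and $\w^{(t)}$ converges, then the limit is an equilibrium.

\section{Two Critical Condition Numbers}

For a probability vector $\pi$, put $\|\g\|_\pi^2=\sum_k\pi_kg_k^2$. Let $\theta_1$ and $\theta_2$ be the largest numbers for which there is a $\pi$, possibly different for each, such that
\begin{align}
\theta_1|A(\g)-A(\g')|&\le\|\g-\g'\|_\pi&&\text{for all }\g,\g',\label{eq:t1}\\
\theta_2|A(\g)|&\le\|\g\|_\pi&&\text{for all }\g.\label{eq:t2}
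\end{align}
Thus $1/\theta_1$ is a Lipschitz constant and $1/\theta_2$ is a growth constant. Table~\ref{tab} gives their values for common rules. Define
\[
\kappa_s=\frac{1+\theta_s}{1-\theta_s}\quad(s=1,2),\qquad\theta=\frac{\kappa-1}{\kappa+1},
\]
so that $\kappa<\kappa_s$ if and only if $\theta<\theta_s$.

\begin{table}[t]
\caption{The constants of common rules}\label{tab}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{p{3.7cm}|c|c}
\hline
Rule & $\theta_1^2$ & $\theta_2^2$\\ \hline
Majority vote (median), $n$ odd & $\frac1n$ & $\frac{n+1}{2n}$\\
$Q$ equally weighted clusters of $M$ devices, $Q$ and $M$ odd & $\frac1{QM}$ & $\frac{(Q+1)(M+1)}{4QM}$\\
Any vote with $n$ pivotal devices & $\frac1n$ & $\max\limits_\pi\min\limits_{S\in\mathcal W}\pi(S)$\\
Mean after cutting $h$ values from each end, $1\le h<n/2$ & $1-\frac{2h}n$ & $1-\frac hn$\\ \hline
\end{tabular}
\end{table}

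\begin{theorem}\label{thm:struct}
Under A1--A2 we have $1<\kappa_1<\kappa_2<\infty$, and the following hold.
\begin{itemize}
\item[(a)] Every instance satisfying A3 has exactly one equilibrium if and only if $\kappa<\kappa_1$. In that case each step $\w\leftarrow\w-\frac2{\kappa+1}\Phi(\w)$ multiplies $\|\Phi(\w)\|$ by at most $\theta/\theta_1$.
\item[(b)] Every instance satisfying A3 has an equilibrium if and only if $\kappa<\kappa_2$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:struct}.
\end{proof}

The next section shows that these two numbers also govern the computational complexity.

\section{The Complexity of Finding an Equilibrium}

\subsection{Quadratic Losses}

Let $f_k(\w)=\frac12\w^\top\mathbf H_k\w-\mathbf b_k^\top\w$. For a fixed real algebraic number $\kappa\ge1$, consider the following problem.

\smallskip\noindent
$\mathtt{EQ}(A,\kappa)$: \emph{Given rational symmetric matrices with $\mathbf I\preceq\mathbf H_k\preceq\kappa\mathbf I$ and rational vectors $\mathbf b_k$, find a nonzero rational pair $(\w,z_0)\in\R^d\times\R$ such that}
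\begin{equation}\label{eq:EQ}
A\Big(\big([\mathbf H_k\w-z_0\mathbf b_k]_i\big)_{k=1}^n\Big)=0,\qquad i=1,\dots,d .
\end{equation}

If $z_0\neq0$, then $\w/z_0$ is an equilibrium. A solution with $z_0=0$ is an \emph{equilibrium at infinity}. There is none when $\kappa<\kappa_2$, by \eqref{eq:coer} below. We admit such solutions so that the problem always has an answer. Indeed, the left side of \eqref{eq:EQ} is an odd continuous map from $\R^{d+1}$ to $\R^d$, so it has a nonzero root by the Borsuk--Ulam theorem.

\begin{theorem}\label{thm:main}
Under A1--A2, the problem $\mathtt{EQ}(A,\kappa)$ is
\begin{itemize}
\item[(a)] solvable in polynomial time if $\kappa\le\kappa_1$;
\item[(b)] $\mathrm{PPAD}$-complete if $\kappa_1<\kappa\le\kappa_2$;
\item[(c)] $\mathrm{PPA}$-complete if $\kappa>\kappa_2$.
\end{itemize}
The hard instances in (b) and (c) have no equilibrium at infinity. Moreover, for every $\kappa>\kappa_1$ there is a constant $C$ such that finding $\w$ with $\|\Phi(\w)\|_\infty\le d^{-C}$ is $\mathrm{PPAD}$-hard, on instances that have an equilibrium and satisfy $\|\mathbf b_k\|_\infty\le1$.
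\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}
The thresholds $(\kappa_1,\kappa_2)$ in Theorem~\ref{thm:main} are $(2+\sqrt3,\,5+2\sqrt6)$ for a majority vote among three devices. For equally weighted clusters, they are $(2,5)$ if $Q=M=3$ and $(3/2,4)$ if $Q=M=5$.
\end{corollary}

Several points deserve comment.

\begin{itemize}
\item \textbf{Size of the network.} A vote among $n$ pivotal devices has $\kappa_1=(\sqrt n+1)/(\sqrt n-1)$, however the devices are clustered. In a large network the problem is therefore hard even for almost perfectly conditioned losses. The hierarchy affects only $\kappa_2$. This threshold tends to $3+2\sqrt2$ for a large flat vote, and to $3$ when $Q$ and $M$ both grow.

\item \textbf{The cost of trimming.} Cutting a small fraction $h/n$ from each end gives $\kappa_1\approx2n/h$ and $\kappa_2\approx4n/h$. Cutting even one value makes the problem hard at a finite condition number.

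\item \textbf{No surrogate objective.} Finding an approximate stationary point of a smooth, efficiently computable function on a box lies in the local search class PLS~\cite{cls}. Hence, for $\kappa>\kappa_1$, the equilibrium problem has no polynomial-time reduction to such a surrogate problem unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$.

\item \textbf{Idea of the proof.} Almost all of the permitted spread of the Hessians is needed just to reach a threshold. We spend it on a small block of coordinates that holds a free value and can be at rest only if its input vanishes. Arbitrarily weak couplings between such blocks then impose equations. Since Hessians are symmetric, each coupling also acts backward. We cancel the backward action with inputs that sum to zero on every device, while their aggregates do not. This is possible exactly because $A$ is not additive.
\end{itemize}

\subsection{General Losses}

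When the losses are available only through their values and gradients, the first transition needs no complexity assumption.

\begin{theorem}\label{thm:oracle}
Assume A1--A2. Consider instances that satisfy A3, have an equilibrium, and have $\|\nabla f_k(\zero)\|_\infty\le1$ for all $k$.
\begin{itemize}
\item[(a)] If $\kappa<\kappa_1$, then $O(\log(2d/\varepsilon))$ gradient evaluations suffice to find $\w$ with $\|\Phi(\w)\|_\infty\le\varepsilon$, for every $\varepsilon\in(0,1]$.
\item[(b)] If $\kappa>\kappa_1$, there is a constant $C$ for which the following holds. Any randomized algorithm that finds $\w$ with $\|\Phi(\w)\|_\infty\le d^{-C}$, with probability at least $2/3$ on every instance, needs $2^{\Omega(d)}$ value and gradient evaluations in the worst case.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

\begin{remark}
Let $\kappa>\kappa_1$. By Theorem~\ref{thm:oracle}, no choice of step-sizes and $T_E$ guarantees that $\mathtt{HierSignSGD}$ settles, in the sense of Proposition~\ref{prop:settle} with $R=d^{-C}/\kappa$, within $2^{o(d)}$ local steps.
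\end{remark}

\begin{remark}
Heterogeneity within clusters is left open in~\cite{kazemi}, and a cluster-level correction does not remove the hardness there. Give every cluster the same $M$ losses, with $M\ge3$ odd. Then $\zeta=0$, the corrections of $\mathtt{DC\text{-}HierSignSGD}$ vanish, and every edge runs the same flat vote. Our lower bounds apply as soon as $\kappa>(\sqrt M+1)/(\sqrt M-1)$.
\end{remark}

\begin{remark}
These are worst-case results about the equilibria of the rule. Minimizing the average loss remains easy. We also do not claim that $\mathtt{HierSignSGD}$ itself converges when $\kappa<\kappa_1$, since the iteration of Theorem~\ref{thm:struct} uses the value of the median and not only its sign.
\end{remark}

\section{Conclusion}

For tie-free votes and for symmetric rules satisfying A1, we determined the complexity of finding an equilibrium of heterogeneous quadratic losses at every condition number. Polynomial-time solvability ends where uniqueness is lost, unless PPAD is tractable, and PPAD-completeness gives way to PPA-completeness where existence is lost. Thus drift is more than a displacement of the solution: beyond $\kappa_1$, the points where the vote can rest are hard to find by any method. Votes with ties, gradient noise, and rules that do not act coordinate-wise remain open.

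\appendices

\section{Proof of Theorem~\ref{thm:struct}}\label{app:struct}

Monotonicity and translation equivariance give
\begin{equation}\label{eq:sup}
|A(\g)-A(\g')|\le\|\g-\g'\|_\infty .
\end{equation}
In particular, $0<n^{-1/2}\le\theta_1\le\theta_2$.

\subsection{Below the Thresholds}

Let $\alpha=2/(\kappa+1)$ and $\beta=\sum_k\|\nabla f_k(\zero)\|_1$. By A3, each map $T_k(\w)=\w-\alpha\nabla f_k(\w)$ is $\theta$-Lipschitz. By A1, the map $T(\w)=\w-\alpha\Phi(\w)$ is the coordinate-wise aggregate of $T_1(\w),\dots,T_n(\w)$.

Squaring \eqref{eq:t1} and summing over coordinates shows that $T$ is $(\theta/\theta_1)$-Lipschitz. Doing the same with \eqref{eq:t2} for the vectors $T_k(\w)-T_k(\zero)$, and then using \eqref{eq:sup}, gives $\|T(\w)\|\le(\theta/\theta_2)\|\w\|+\alpha\beta$. Consequently,
\begin{align}
\langle\Phi(\w)-\Phi(\w'),\w-\w'\rangle&\ge0\qquad\text{if }\theta\le\theta_1,\label{eq:mono}\\
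\langle\Phi(\w),\w\rangle\ge\frac{1-\theta/\theta_2}{\alpha}&\|\w\|^2-\beta\|\w\| .\label{eq:coer}
\end{align}
If $\theta<\theta_1$, then $T$ is a contraction. This gives uniqueness and the stated rate. If $\theta<\theta_2$, then $T$ maps a large ball into itself, and Brouwer's theorem gives an equilibrium.

\subsection{Extremal Lists}

Put $Z_1=[-2,2]$ and $Z_2=\R$.

\begin{lemma}\label{lem:list}
For each $s\in\{1,2\}$ there are a number $\gamma\ge0$ and rational vectors $\oo^c,\g^c\in\R^n$, $c=1,\dots,r$, with $\oo^c=\zero$ if $s=2$, such that
\begin{gather}
\avg_cg^c_k=\gamma,\quad\avg_c(g^c_k)^2=\theta_s^2\quad\text{for all }k,\label{eq:mom}\\
A\big(\oo^c+z(\one-\g^c)\big)=0\quad\text{for all }c\text{ and }z\in Z_s .\label{eq:flat}
\end{gather}
\end{lemma}

\begin{proof}
Suppose that a list has these properties with some number $\vartheta$ in place of $\theta_s$. If $s=1$, the vectors $\oo^c+\one$ and $\oo^c+\one-\g^c$ have aggregates $1$ and $0$. If $s=2$, then $A(\g^c)=1$. In both cases $\theta_s\le\|\g^c\|_\pi$ for an optimal $\pi$. Squaring and averaging gives $\theta_s\le\vartheta$. It therefore suffices to exhibit a list, and to verify \eqref{eq:t1} or \eqref{eq:t2} with the same $\vartheta$.

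\emph{Voting rule, $s=1$.} Take $\vartheta^2=1/n$. Then \eqref{eq:t1} holds with uniform $\pi$, by \eqref{eq:sup}. Let $\g^c$ be the $c$th unit vector, $c=1,\dots,n$. Choose $S\notin\mathcal W$ with $S\cup\{c\}\in\mathcal W$. Let $\oo^c$ equal $3$ on $S$, $0$ at $c$, and $-3$ elsewhere. The vector in \eqref{eq:flat} is positive on $S$, zero at $c$ and negative elsewhere, so its aggregate is zero.

\emph{Voting rule, $s=2$.} Take $\vartheta^2=\max_\pi\min_{S\in\mathcal W}\pi(S)$, which is the load of the quorum system $\mathcal W$~\cite{naor}. Inequality \eqref{eq:t2} holds because $|g_k|\ge|A(\g)|$ on a winning set. By linear programming duality, some rational distribution on $\mathcal W$ contains each device with probability at most $\vartheta^2$. Enlarge the sets at random so that each probability equals $\vartheta^2$. Let the $\g^c$ be the indicator vectors of the resulting sets, repeated according to their rational probabilities. Each has aggregate $1$.

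\emph{Symmetric rule, $s=1$.} Let $\bom$ have the largest norm among the gradients of the full-dimensional linear pieces of $A$. By A1 it is a rational probability vector. Then \eqref{eq:t1} holds with uniform $\pi$ and $\vartheta^2=1/(n\|\bom\|^2)$. Put $\g=\bom/\|\bom\|^2$, so that $\langle\bom,\one-\g\rangle=0$. Take a rational interior point of the piece, subtract its aggregate from every entry, and multiply by a large integer. The resulting vector $\oo$ satisfies \eqref{eq:flat} together with $\g$. List the images of $(\oo,\g)$ under all elements of the group. Transitivity gives \eqref{eq:mom}.

\emph{Symmetric rule, $s=2$.} Let $\g$ be a point of least norm in $\{A=1\}$. It is rational, because this set is a finite union of rational polyhedra. It is nonnegative, because otherwise its positive part would be shorter and have aggregate at least $1$. By homogeneity, \eqref{eq:t2} holds with uniform $\pi$ and $\vartheta^2=\|\g\|^2/n$. List the images of $\g$ under the group.
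\end{proof}

This proof also gives Table~\ref{tab}. For a symmetric vote, the least value of $\|\g\|^2$ on $\{A=1\}$ is the size of a smallest winning set. For the trimmed mean, $\|\bom\|^2=1/(n-2h)$. The trimmed mean is at most the mean of the $n-h$ largest entries, hence at most $\|\g\|/\sqrt{n-h}$. Equality holds for a vector of $n-h$ ones and $h$ zeros.

We next show that $\theta_1<\theta_2<1$. Taking $\g=\one$ in \eqref{eq:t2} gives $\theta_2\le1$. If $\theta_2=1$, then $(A(\g)-a)^2\le\|\g-a\one\|_\pi^2$ for all real $a$. The terms in $a^2$ cancel, so the terms linear in $a$ must agree. Then $A$ is linear, contrary to A1. If $\theta_1=\theta_2$, take $\pi$ from \eqref{eq:t1}. By \eqref{eq:mom}, some vector $\g^c$ in the list for $s=2$ has $\|\g^c\|_\pi\le\theta_1$, and equality holds since $A(\g^c)=1$. The inequality $\theta_1^2(A(\g)-a)^2\le\|\g-a\g^c\|_\pi^2$ then forces $A$ to be linear in the same way.

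\subsection{The Basic Block}

Fix $s$ and its list. For $\bxi\in\R^r$ put
\begin{gather*}
z=\avg_c\xi_c,\qquad\sigma^2=\avg_c(\xi_c-z)^2,\\
\eta_k=\avg_cg_k^c(\xi_c-z).
\end{gather*}
Give device $k$ the quadratic loss
\begin{multline*}
\varphi_k(\bxi)=\sum_c\Big[\frac{1+\gamma}2(\xi_c-z)^2-zg^c_k(\xi_c-z)\\+\frac{1-\gamma}2z^2+o^c_k\xi_c\Big].
\end{multline*}
Differentiation gives
\begin{equation}\label{eq:grad}
\partial_c\varphi_k=(1+\gamma)(\xi_c-z)+o^c_k+z(1-g^c_k)-\eta_k .
\end{equation}
The vectors $\one$ and $(g_k^c-\gamma)_c$ are orthogonal. On their span, the Hessian of $\varphi_k$ is
\[
\begin{pmatrix}1-\gamma&-\sqrt{\theta_s^2-\gamma^2}\\-\sqrt{\theta_s^2-\gamma^2}&1+\gamma\end{pmatrix}
\]
in the normalized basis, with eigenvalues $1\pm\theta_s$. On the orthogonal complement it is $(1+\gamma)\mathbf I$. Since $0\le\gamma\le\theta_s$, all eigenvalues lie in $[1-\theta_s,1+\theta_s]$. Let $\Phi^\circ$ be the aggregated field of these losses.

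\begin{lemma}\label{lem:block}
There is a constant $C_0\ge1$ with the following property. Suppose that $\|\Phi^\circ(\bxi)-u\one\|_\infty\le e$.
\begin{itemize}
\item[(i)] If $z\in Z_s$, then $\sigma\le C_0e$ and $|u|\le C_0e$.
\item[(ii)] If $s=1$, $z\ne0$ and $e\le|z|$, then $u\sgn z\ge-C_0e$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D=\max_{c,k}|1-g_k^c|$. Put $e'=e$ if $z\in Z_s$, and $e'=e+D|z|$ otherwise. The Cauchy--Schwarz inequality gives $|\eta_k|\le\theta_s\sigma$. The first term of \eqref{eq:grad} does not depend on $k$. Hence \eqref{eq:sup} and \eqref{eq:flat} give
\[
|(1+\gamma)(\xi_c-z)-u|\le e'+\theta_s\sigma\quad\text{for all }c .
\]
Squaring and averaging over $c$, we get $(1+\gamma)^2\sigma^2+u^2\le(e'+\theta_s\sigma)^2$. Thus $\sigma$ and $|u|$ are at most $e'/(1-\theta_s)$, which proves (i).

For (ii), we have $\Phi^\circ(\zero)=\zero$, and \eqref{eq:mono} applies to the losses $\varphi_k/(1-\theta_1)$. Therefore
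\[
0\le\avg_c\,[\Phi^\circ(\bxi)]_c\,\xi_c\le uz+e(|z|+\sigma).
\]
Since $\sigma\le(1+D)|z|/(1-\theta_1)$, both claims hold with $C_0=1+(1+D)/(1-\theta_s)$.
\end{proof}

The losses $\varphi_k/(1-\theta_s)$ satisfy A3 for every $\kappa\ge\kappa_s$. For $s=1$, every point $z\one$ with $|z|\le2$ is an equilibrium, by \eqref{eq:flat} and \eqref{eq:grad}. For $s=2$, subtract $\sum_c\xi_c$ from each $\varphi_k$. An equilibrium would satisfy Lemma~\ref{lem:block}(i) with $u=1$ and $e=0$, which is impossible. This completes the proof of Theorem~\ref{thm:struct}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

A \emph{linear circuit} uses rational constants, rational linear combinations, maxima and minima. We rely on four known results.

\begin{itemize}
\item[F1)] Finding an exact fixed point of a linear circuit that maps a box into itself is in PPAD~\cite{ey}.
\item[F2)] Given a linear circuit for $F:\R^{d+1}\to\R^d$, finding $\x$ with $\|\x\|_1=1$ and $F(\x)=F(-\x)$ is in PPA~\cite{bu}.
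\item[F3)] The following problem, Pure-Circuit, is PPAD-complete~\cite{pure}. Each node is an output of exactly one gate, and must be assigned a value in $\{0,1,\bot\}$. A NOR gate has two inputs. It must output $1$ if both are $0$, and $0$ if either is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.
\item[F4)] Necklace splitting is PPA-complete~\cite{frg}. The input is a row of beads with an even number of each of $m$ colors. One must make at most $m$ cuts and give the pieces to two thieves so that each receives half of every color.
\end{itemize}

\subsection{Upper Bounds}

Let $\widehat\Phi(\w,z_0)$ be the left side of \eqref{eq:EQ}. It is odd and is computed by a linear circuit. By F2, the problem is in PPA for every $\kappa$.

For the other two bounds we first describe a rounding step. Suppose that a rational point $\x$ satisfies $\|\x\|_\infty=1$ and $\|\widehat\Phi(\x)\|_\infty\le2\lambda$. The space $\R^n$ is a finite union of rational polyhedral cones on each of which $A$ is linear. For each coordinate of $\widehat\Phi$, fix a cone that contains the argument of $A$ at $\x$. Fix also a facet of the unit cube that contains $\x$. Minimizing $\|\widehat\Phi\|_\infty$ under these constraints is a linear program of size polynomial in the instance. Its value is either zero or at least $2^{-p}$, where $p$ is a polynomial in the instance size. Choose $\lambda=2^{-p-2}$. Then the value is zero, and solving the program gives an exact solution.

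By homogeneity, it is therefore enough to find $\w$ with $\|\Phi_\lambda(\w)\|\le\lambda$, where $\Phi_\lambda(\w)=\Phi(\w)+\lambda\w$.

Let $\kappa\le\kappa_2$. Consider the map that sends $\w$ to the projection of $\w-\Phi_\lambda(\w)$ onto the box $[-R,R]^d$, with $R=\beta/\lambda+1$. At a fixed point, $\langle\Phi_\lambda(\w),\w\rangle\le0$. By \eqref{eq:coer}, this implies $\|\w\|\le\beta/\lambda$. So the fixed point is interior and is a zero of $\Phi_\lambda$. By F1, the problem is in PPAD.

Let $\kappa\le\kappa_1$, and let $\w_\lambda$ be such a zero. The map $\Phi_\lambda$ is $(\kappa+2)$-Lipschitz because $T$ is nonexpansive. By \eqref{eq:mono},
\[
\langle\Phi_\lambda(\w),\w-\w_\lambda\rangle\ge\lambda\|\w-\w_\lambda\|^2\ge\frac{\lambda\|\Phi_\lambda(\w)\|^2}{(\kappa+2)^2}.
\]
Whenever $\|\Phi_\lambda(\w)\|>\lambda$, the half-space $\{\w':\langle\Phi_\lambda(\w),\w'-\w\rangle\le0\}$ thus contains the ball of radius $\lambda^2/(\kappa+2)^2$ about $\w_\lambda$. Run the central-cut ellipsoid method~\cite[Ch.~3]{gls} with these cuts, starting from the ball of radius $R$. The ellipsoids always contain the small ball, so within polynomial time some center satisfies $\|\Phi_\lambda(\w)\|\le\lambda$. This proves (a).

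\subsection{Balanced Gates}

Write $\x=(z_0,z_1,\dots,z_m)$ and $\z=(z_1,\dots,z_m)$. A \emph{balanced representation} of a real function $\Psi$ is a finite family of maps $\bell^j$ into $\R^n$, called gates, such that
\[
\Psi(\x)=\sum_jA\big(\bell^j(\x)\big),\qquad\sum_j\bell^j(\x)=\zero\quad\text{for all }\x .
\]

\begin{lemma}\label{lem:gates}
Assume A1.
\begin{itemize}
\item[(i)] There are rational $\mathbf a^1,\mathbf a^2,\mathbf a^3\in\R^n$ with $\sum_j\mathbf a^j=\zero$ and $\sum_jA(\mathbf a^j)=1$.
\item[(ii)] There is a finite sum $\psi(a,\tau)$ of aggregates of rational linear maps of $(a,\tau)$ such that $|\psi(a,\tau)|\le1.1|\tau|$ always, and $\psi(a,\tau)=|\tau|\sgn a$ whenever $|a|\ge|\tau|$.
\item[(iii)] Let $\Psi$ be a rational linear form in $\x$ plus a rational combination of values of $\psi$ at pairs of rational linear forms. Then a balanced representation of $\Psi$ with rational linear gates can be computed in polynomial time.
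\end{itemize}
\end{lemma}

\begin{proof}
(i) The rule is continuous and homogeneous but not linear. So $A(\g+\g')\ne A(\g)+A(\g')$ for some rational $\g,\g'$. Rescale the triple $\g,\g',-\g-\g'$.

(ii) On the line through $\g$ and $\g'$ the rule is not affine, so it has a breakpoint at a rational point $\vv$. Let $\vv'$ be a rational direction of the line. By A1 we may replace $\vv$ by $-\vv$, add multiples of $\one$ to $\vv$ and $\vv'$, and rescale both. In this way we arrange that $A(\vv+\tau\vv')=|\tau|$ for $|\tau|\le1$.

Put $\psi_0(a,\tau)=A(a\vv+\tau\vv')$. By homogeneity it equals $|\tau|\sgn a$ when $|a|\ge|\tau|$. By \eqref{eq:sup} and $A(a\vv)=0$, we always have $|\psi_0|\le\|\vv'\|_\infty|\tau|$. Take an integer $E\ge5\|\vv'\|_\infty$ and set
\[
\psi(a,\tau)=\frac1{2E+1}\sum_{j=-E}^E\psi_0\big((2E+1)a+2j\tau,\tau\big).
\]
If $|a|\ge|\tau|$, every term equals $|\tau|\sgn a$. In general, at most one of the first arguments has absolute value below $|\tau|$. This gives $|\psi|\le1.1|\tau|$.

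(iii) Scalar coefficients can be moved inside $A$, so $\Psi$ is a linear form plus a sum $\sum_jA(\bell^j(\x))$. Write $\sum_j\bell^j(\x)=\sum_lz_l\mathbf d^l$, and add the gates $-z_l\mathbf d^l$. The family is now balanced, and the sum of its aggregates differs from $\Psi$ by a linear form. Remove this difference with three more gates, each equal to that form times $\mathbf a^j$.
\end{proof}

\subsection{Imposing Equations}

Fix $s\in\{1,2\}$, and take $z_0=1$ if $s=1$. Let $\Psi_1,\dots,\Psi_m$ have balanced representations with differentiable gates, indexed by disjoint sets $J_1,\dots,J_m$ with union $J$.

The model $\w$ consists of $m$ blocks $\bxi^i\in\R^r$ and one coordinate $y_j$ for each $j\in J$. Let $z_i$ be the mean of block $i$. For $\delta\in(0,1)$ define
\begin{multline}\label{eq:loss}
f_k(\w)=\sum_{i=1}^m\Big[\varphi_k(\bxi^i)+\frac{\delta^3}2z_i^2\\
+\sum_{j\in J_i}\Big(\frac12(y_j-\delta z_i)^2-\delta^2y_j\ell^j_k(\x)\Big)\Big].
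\end{multline}

\begin{lemma}\label{lem:sim}
At a given point, let $\nu=\|\x\|_\infty$. Let $U\ge m+|J|$ satisfy $|\ell^j_k(\x)|\le U\nu$ and $|\partial_i\ell_k^j(\x)|\le U$ for all $i,j,k$. Suppose that $\epsilon=4rC_0U^3\delta$ is at most $1/4$ and that $\|\Phi(\w)\|_\infty\le\delta^4\nu$.
\begin{itemize}
\item[(i)] If $s=2$, then $|z_i-\Psi_i(\x)|\le\epsilon\nu$ for all $i$. Moreover, $\x=\zero$ implies $\w=\zero$.
\item[(ii)] If $s=1$ and $|\Psi_i(\x)|\le1.1$ for all $i$, then $|z_i-\Psi_i(\x)|\le2\epsilon$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\in J_i$ put $\tilde y_j=y_j-\delta z_i$. Then $\partial f_k/\partial y_j=\tilde y_j-\delta^2\ell_k^j(\x)$. Aggregating over $k$ gives
\begin{equation}\label{eq:y}
|\tilde y_j-\delta^2A(\bell^j(\x))|\le\delta^4\nu,\qquad|\tilde y_j|\le2U\delta^2\nu .
\end{equation}
Each family of gates is balanced, so $\sum_{j\in J}y_j\partial_i\ell^j_k=\sum_{j\in J}\tilde y_j\partial_i\ell^j_k$. Hence
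\[
\frac{\partial f_k}{\partial\xi^i_c}=\partial_c\varphi_k(\bxi^i)+\frac1r\Big[\delta^3z_i-\delta\sum_{j\in J_i}\tilde y_j-\delta^2\sum_{j\in J}\tilde y_j\partial_i\ell_k^j\Big].
\]
By \eqref{eq:y}, the bracket is within $3U^3\delta^4\nu$ of $\delta^3(z_i-\Psi_i(\x))$, and the latter does not depend on $k$. By \eqref{eq:sup}, block $i$ therefore satisfies the hypothesis of Lemma~\ref{lem:block} with
\[
u=\frac{\delta^3}r\big(\Psi_i(\x)-z_i\big),\qquad e=4U^3\delta^4\nu .
\]
Whenever $z_i\in Z_s$, that lemma gives $|z_i-\Psi_i(\x)|\le\epsilon\nu$.

If $s=2$, this applies to every $i$. If also $\x=\zero$, then $e=0$, so each block has mean zero and $\sigma=0$. By \eqref{eq:y}, each $y_j$ vanishes too. This proves (i).

If $s=1$, suppose that $\nu=|z_i|>2$ for some $i$. Since $e\le\nu$, Lemma~\ref{lem:block}(ii) gives $\nu\le1.1+\epsilon\nu$, which is impossible. So $\nu\le2$, all $z_i$ lie in $Z_1$, and (ii) follows.
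\end{proof}

It remains to meet A3. Let $\kappa>\kappa_s$. Fix a rational $\theta'\in(\theta_s,\theta)$, with $\theta'<\theta_2$ if $s=1$. At $\delta=0$, the Hessians of \eqref{eq:loss} have spectrum in $[1-\theta_s,1+\theta_s]$. Suppose that the gates are linear, and that $U$ also bounds the sum of the absolute coefficients of each $\ell_k^j$. Then the losses are quadratic, and the terms containing $\delta$ change their Hessians by $O(U^2\delta)$ in norm.

We take $\delta$ to be a small rational constant times $U^{-3}$. The spectra then lie in $[1-\theta',1+\theta']$, and $\epsilon\le1/40$. Dividing the losses by $1-\theta'$ gives a rational instance that satisfies A3 and has polynomial bit size. If $s=1$, then $\theta'<\theta_2$, so this instance has an equilibrium and has none at infinity.

\subsection{PPAD-Hardness for $\kappa>\kappa_1$}

Take $s=1$ and a Pure-Circuit instance with $m$ nodes. Put $S(a)=(1+\psi(a,1))/2$. This function equals $0$ for $a\le-1$, equals $1$ for $a\ge1$, and always lies in $[-0.05,1.05]$. For a NOR gate with inputs $i',i''$ and output $i$, set
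\[
\Psi_i=S(5-10z_{i'}-10z_{i''}).
\]
For a PURIFY gate with input $i$ and outputs $i',i''$, set
\[
\Psi_{i'}=S(10z_i-3),\qquad\Psi_{i''}=S(10z_i-7).
\]
Constants are read as multiples of $z_0=1$. Apply Lemma~\ref{lem:gates}(iii) and build \eqref{eq:loss}. Here $U$ and $1/\delta$ are polynomial in $m$.

Let $\|\Phi(\w)\|_\infty\le\delta^4$. Lemma~\ref{lem:sim}(ii) gives $|z_i-\Psi_i|\le0.05$, so $z_i\in[-0.1,1.1]$ for all $i$. Give node $i$ the value $0$ if $z_i\le0.1$, the value $1$ if $z_i\ge0.9$, and $\bot$ otherwise.

At a NOR gate, two inputs of value $0$ have $z_{i'}+z_{i''}\le0.2$, which gives output $1$. An input of value $1$ gives $z_{i'}+z_{i''}\ge0.8$ and output $0$. At a PURIFY gate, the first output is $1$ if $z_i\ge0.4$, and the second is $0$ if $z_i\le0.6$. Both are $0$ if $z_i\le0.1$, and both are $1$ if $z_i\ge0.9$. So every gate is satisfied, which proves (b).

The linear coefficients of the losses are bounded by a polynomial $B$ in $m$. Replacing $f_k(\w)$ by $f_k(B\w)/B^2$ keeps the Hessians, and divides the linear coefficients and the tolerance by $B$. Since $d\ge m$, this proves the last statement of the theorem.

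\subsection{PPA-Hardness for $\kappa>\kappa_2$}

Take $s=2$ and a necklace with $m$ colors. We use the classical encoding of cuts by the roots of a polynomial~\cite{matousek}. Append one extra bead of each color, and number all beads $1,\dots,N$. The set $S_i$ of beads of color $i$ now has odd size. Associate with $\x$ the polynomial $X(a)=\sum_{l=0}^mz_la^l$.

Put $\Lambda=(m+1)(N+1)^m$ and $K=4\Lambda^3$. Lagrange's formula gives the following interpolation bound. If a polynomial of degree at most $m$ is at most $\tau$ in absolute value at $m+1$ points of $\{0,\dots,N\}$, then its coefficient vector has $\ell_1$ norm at most $\Lambda\tau$. Define
\[
\Psi_i(\x)=z_i+\sum_{a\in S_i}\sum_{l=0}^m\psi\big(KX(a),z_l\big).
\]
Apply Lemma~\ref{lem:gates}(iii) and build \eqref{eq:loss} with $z_0=1$. The numbers $K$, $U$ and $\delta$ have polynomial bit length. Since $\oo^c=\zero$, the vector $\mathbf H_k\w-z_0\mathbf b_k$ is, up to the common scaling, the gradient of \eqref{eq:loss} with parameter $z_0$.

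Let $(\w,z_0)$ solve \eqref{eq:EQ}. By Lemma~\ref{lem:sim}(i) we have $\x\ne\zero$, so we may scale to $\|\x\|_1=1$. The same lemma gives
\begin{equation}\label{eq:bal}
\Big|\sum_{a\in S_i}\sum_{l=0}^m\psi\big(KX(a),z_l\big)\Big|\le\frac14\quad\text{for all }i .
\end{equation}
Call an integer $a\in\{0,\dots,N\}$ \emph{small} if $|X(a)|<1/K$. A bead that is not small contributes exactly $\sgn X(a)$ to \eqref{eq:bal}. A small bead contributes at most $1.1$ in absolute value.

Since $|S_i|$ is odd, each color has a small bead $a_i$. By the interpolation bound, at most $m$ integers are small, so $a_1,\dots,a_m$ are the only ones. In particular $z_0=X(0)\ne0$, and there is no equilibrium at infinity. The signs of $X$ on $S_i\setminus\{a_i\}$ sum to an even integer of absolute value at most $1.35$. They therefore sum to zero.

Let $Y$ be the polynomial of degree at most $m$ that vanishes at $0$ and agrees with $X$ at $a_1,\dots,a_m$. Its coefficients have $\ell_1$ norm at most $\Lambda/K$. Hence $|Y|\le\Lambda^2/K=1/(4\Lambda)$ on all beads. We have
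\[
X(a)-Y(a)=c\prod_{i=1}^m(a-a_i)
\]
for some $c$. The coefficients of the left side have $\ell_1$ norm at least $1/2$, so $|c|\ge1/(2\Lambda)$. At every bead that is not small, $X$ therefore has the sign of the right side.

Cut the necklace at $a_i+1/3$ or $a_i-1/3$ for each $i$, and give the pieces alternately to the two thieves. Whichever choices are made, the beads that are not small are divided according to the sign of $X$. The choice at $a_i$ sends that bead to either thief and affects no other bead. If $a_i$ is an original bead, send it to the thief who holds the extra bead of color $i$. After the extra beads are removed, each thief holds half of every color. This solves the necklace instance and proves (c).

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Part (a) follows from Theorem~\ref{thm:struct}(a), since $\|\Phi(\zero)\|\le\sqrt d$.

For (b) we use the following result of~\cite{babichenko}. There are absolute constants $L_0,\varepsilon_0>0$ such that a randomized algorithm needs $2^{\Omega(m)}$ evaluations to find, with probability at least $2/3$, a point with $\|P(\z)-\z\|_\infty\le\varepsilon_0$ for every map $P:[0,1]^m\to[0,1]^m$ that is $L_0$-Lipschitz in the $\ell_\infty$ norm. Extend $P$ to $\R^m$ by first projecting onto the cube.

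\emph{Smoothing.} Let $h=\varepsilon_0/(2L_0)$ and $h'=h/(m+1)$. Choose a smooth $h$-periodic function $b:\R\to[0,1]$ that vanishes within distance $h'/4$ of $h\mathbb Z$ and equals $1$ at distance at least $h'/2$ from it. Its first two derivatives can be taken to be $O(m^2)$. For $l=0,\dots,m$, let $\mathbf c_l(\z)$ be the center of a cell containing $\z$ in the grid $h\mathbb Z^m+lh'\one$. Define
\[
W_l(\z)=\prod_{i=1}^mb(z_i-lh'),\quad
\widetilde P(\z)=\frac{\sum_lW_l(\z)P(\mathbf c_l(\z))}{\sum_lW_l(\z)} .
\]
For each $i$, at most one $l$ has $b(z_i-lh')<1$. So some $W_l(\z)$ equals $1$. Each $W_l$ vanishes near the cell boundaries of its grid. It follows that $\widetilde P$ is smooth, takes values in $[0,1]^m$, and has first and second derivatives bounded by a polynomial in $m$. Also $\|\widetilde P(\z)-P(\z)\|_\infty\le\varepsilon_0/2$. The value and derivatives of $\widetilde P$ at a point are determined by $m+1$ evaluations of $P$.

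\emph{The losses.} Take $s=1$. For each $i$ use the three gates $\mathbf a^j\widetilde P_i(\z)$ from Lemma~\ref{lem:gates}(i). They form a balanced representation of $\Psi_i=\widetilde P_i$. The last term of \eqref{eq:loss} becomes $-\delta^2Y_{ik}\widetilde P_i(\z)$, where $Y_{ik}=\sum_{j\in J_i}a^j_ky_j$.

Replace $Y_{ik}$ in this term by $\chi(Y_{ik})$. Here $\chi$ is a fixed smooth function that is the identity on $[-1,1]$, with $|\chi'|\le1$ and with $\chi$ and $\chi''$ bounded. The terms containing $\delta$ now change the Hessians by at most $\delta$ times a polynomial in $m$, at every point. For a small enough inverse-polynomial $\delta$, the spectra lie in $[1-\theta',1+\theta']$, with $\theta'$ as in Appendix~\ref{app:main}. After division by $1-\theta'$ the losses satisfy A3, and they have an equilibrium because $\theta'<\theta_2$. Their gradients at $\zero$ have bounded entries, so rescaling $\w$ by a constant gives the required normalization.

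\emph{Decoding.} Suppose that $\|\Phi(\w)\|_\infty\le\delta^4$ before these rescalings. The $y_j$-coordinate of $\Phi$ shows that $\tilde y_j=O(\delta^2)$. Since $\sum_j\mathbf a^j=\zero$, we get $Y_{ik}=\sum_{j\in J_i}a^j_k\tilde y_j\in(-1,1)$ for small $\delta$. Near $\w$, the losses therefore coincide with \eqref{eq:loss}.

Lemma~\ref{lem:sim}(ii) applies with $U$ polynomial in $m$. For small enough inverse-polynomial $\delta$, it gives $\|\z-\widetilde P(\z)\|_\infty\le\varepsilon_0/2$. The projection of $\z$ onto the cube is then an $\varepsilon_0$-approximate fixed point of $P$.

The dimension is $d=(r+3)m$. Other dimensions are reached by adding coordinates with loss $\frac12w_i^2$ on every device. Each evaluation of the losses and their gradients costs $m+1$ evaluations of $P$. Hence $2^{\Omega(m)}/(m+1)=2^{\Omega(d)}$ evaluations are necessary.

\end{document}
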